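# How many lags can the bootstrap of a volatility estimate bear?

Claude

*Autonomous unpublished manuscript*

We consider nonparametric autoregressions in which the conditional mean depends on $p$ lags and the conditional variance on $q\le p$ lags. For Gaussian innovations and bounded Hölder classes in which the variance is at least as smooth as the mean, we determine the minimax rate for estimating the variance at a point. With two derivatives and sample size $T$, it is $\max\{T^{-2/(4+q)},T^{-8/(8+p+q)}\}$. For $p>3q+8$, no resampling scheme is consistent in all smooth models for the residual-based kernel estimate with non-negative kernels and the usual $q$-dimensional bandwidth. For $p\le 3q+8$ and Hölder continuous second derivatives, a new multiscale estimate is asymptotically normal at the $q$-dimensional rate, and a regression bootstrap is consistent for it.

*Keywords:* bootstrap; conditional variance; hyperbolic cross; minimax lower bound; nonparametric heteroscedastic autoregression

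## 1. Introduction

A time series model may need more lags for its conditional mean than for its conditional variance. A nonparametric model that allows for this is

$$X_t=m(Z_t)+\sigma(U_t)\varepsilon_t,\qquad Z_t=(X_{t-1},\dots,X_{t-p}),\quad U_t=(X_{t-1},\dots,X_{t-q}).\tag{1}$$

We assume that $1\le q\le p$ and that the innovations $\varepsilon_t$ are i.i.d., centred and of unit variance. The usual estimate of $\theta=\sigma^2(u_0)$ smooths squared residuals:

$$\hat m(z)=\frac{\sum_{t=1}^T K_0((Z_t-z)/h_0)X_t}{\sum_{t=1}^T K_0((Z_t-z)/h_0)},\tag{2}$$

$$\hat\sigma^2(u_0)=\frac{\sum_{t=1}^T K((U_t-u_0)/h)\{X_t-\hat m(Z_t)\}^2}{\sum_{t=1}^T K((U_t-u_0)/h)}.\tag{3}$$

Estimates of this type were studied by Fan and Yao (1998). For $p=q=1$ and twice differentiable $m$ and $\sigma$, Franke, Kreiss and Mammen (2002) proved that the autoregression bootstrap and the regression bootstrap consistently estimate the law of (3); see also Franke, Neumann and Stockis (2004). The first of these papers describes the passage to the general model (1) as straightforward. Since $\sigma$ has $q$ arguments, the natural bandwidth in (3) is $h\asymp T^{-1/(4+q)}$, with norming factor $\sqrt{Th^q}\asymp T^{2/(4+q)}$. We ask for which $p$ a bootstrap theory with this norming can exist.

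Let $m$ and $\sigma^2$ range over bounded Hölder classes of orders $\alpha$ and $\beta$, and put

$$r_T=\max\left\{T^{-\beta/(2\beta+q)},\;T^{-4\alpha/(4\alpha+p+\lambda q)}\right\},\qquad \lambda=\min\{1,2\alpha/\beta\}.\tag{4}$$

We show that, for Gaussian innovations, no estimate of $\theta$ converges faster than $r_T$. This holds in the minimax sense and also at a generic fixed model. For $\beta\ge\alpha$ we construct an estimate that attains $r_T$, with no logarithmic loss.

For $\alpha=\beta=2$, the second term in (4) exceeds the first exactly when $p>3q+8$. Thus a first-order volatility function can be estimated at the rate $T^{-2/5}$ if the mean has eleven lags, but not if it has twelve. Beyond the threshold, the law of (3), with non-negative kernels and $h\asymp T^{-1/(4+q)}$, cannot be estimated consistently by any method, whatever the sequence $h_0$. Up to the threshold, a regression bootstrap works for the new estimate if the second derivatives are Hölder continuous.

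The effect of an unknown mean on variance estimation has been studied in regression since Hall and Carroll (1989). For a constant variance, a twice differentiable mean and a regular design, Spokoiny (2002) showed that the parametric rate is available up to dimension eight. For a grid design, with both functions depending on the same $p$ covariates, Wang *et al.* (2008) and Cai *et al.* (2009) found that the mean contributes an error of order $T^{-2\alpha/p}$. Random designs contain close pairs of points, which permit faster rates (Robins *et al.* 2008). The result closest to ours is that of Shen *et al.* (2020). They obtained the minimax rate for a variance function in univariate regression with i.i.d. design, and it coincides with (4) for $p=q=1$. A rate of the same form appears in the work of Kennedy *et al.* (2024) on treatment effects.

When $p>q$ there is a further regime, with exponent $4\alpha/(4\alpha+p+q)$, which we have not seen in the regression literature either. Here the smoothing window for $\sigma^2$ is narrower than the oscillations of $m$ that can be mistaken for noise. For two derivatives, extrapolation of either the grid rate or the close-pair rate would suggest the threshold $2q+8$. The further $q$ lags are gained by combining different resolutions for the two members of a pair.

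Several ingredients come from earlier work. The idea of disguising a random mean as noise by matching moments is used by Wang *et al.* (2008) and Shen *et al.* (2020). Their designs are exogenous, whereas in (1) the design depends on the random mean, and we therefore follow the posterior distribution through time. Local polynomial equations whose coefficients are second-order $U$-statistics are used by Kennedy *et al.* (2024). Index sets of hyperbolic type are familiar from sparse grids (Bungartz and Griebel 2004) and from the higher-order statistics of Robins *et al.* (2008).

Sections 2.1 and 2.2 give the lower bound and the estimate that attains it. Sections 2.3 and 2.4 treat the bootstrap on the two sides of the threshold. All proofs are in Section 3.

## 2. Main results: the limits of the bootstrap

We observe $X_{1-p},\dots,X_T$ from the stationary solution of (1). The point $u_0\in\mathbb R^q$ is fixed, and $z_0=(u_0,0)\in\mathbb R^p$. For $z\in\mathbb R^p$, we write $u=u(z)$ for its first $q$ coordinates. The maximum norm of a point is denoted by $|\cdot|$.

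For $s>0$, let $\|g\|_s$ be the Hölder norm. It is the sum of the supremum norms of $g$ and its derivatives up to order $\lceil s\rceil-1$, and of the Hölder constants of the highest of these derivatives, with exponent $s-\lceil s\rceil+1$. Our class of models is

$$\mathcal M(\alpha,\beta,R)=\left\{(m,\sigma^2):\ \|m\|_\alpha\le R,\ \|\sigma^2-1\|_\beta\le R,\ \sigma^2\ge (1+R)^{-1}\right\}.$$

It is complete in the metric $\|m_1-m_2\|_\alpha+\|\sigma_1^2-\sigma_2^2\|_\beta$. For small $R$ it is a small neighbourhood of white noise. The stationary solution exists and is unique under each set of assumptions below; see Lemma 3.1.

### 2.1. The lower bound

For the negative results we use the following assumption.

(LB) The innovations are standard normal.

Estimates may be randomized, and may use (LB) and the values of $\alpha$, $\beta$ and $R$.

**Theorem 1.** *Assume* (LB)*, and let $\alpha,\beta,R>0$.*

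(i) *There is a constant $c>0$ such that*

$$\liminf_{T\to\infty}\ \inf_{\bar\theta_T}\ \sup_{\mathcal M(\alpha,\beta,R)}P(|\bar\theta_T-\theta|\ge cr_T)\ge\tfrac13,$$

*where the infimum is over all estimates.*

(ii) *For every sequence of estimates $\bar\theta_T$ and every positive sequence $\rho_T=o(r_T)$, the models for which*

$$\liminf_{T\to\infty}P(|\bar\theta_T-\theta|\le\rho_T)=0$$

*form a dense $G_\delta$ subset of $\mathcal M(\alpha,\beta,R)$.*

Part (ii) is needed for the bootstrap, because bootstrap consistency concerns a model that does not change with $T$. Applied to midpoints, it also shows that confidence intervals of length at most $\rho_T$ have coverage tending to zero along a subsequence, at a generic model.

### 2.2. An estimate that attains the bound

For the positive results we assume the following.

(UB1) $\beta\ge\alpha>0$.

(UB2) The innovations have a fixed positive density $f$ with $\lfloor\alpha\rfloor+1$ continuous derivatives, and $\mathrm E\varepsilon_1^4<\infty$.

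(UB3) The function $\psi$ on $\mathbb R^p$ is bounded and even, vanishes outside $[-1,1]^p$, and has integral one. Its moments of orders $1,\dots,\lfloor\alpha\rfloor$ vanish.

Put $\psi_j(z)=2^{jp}\psi(2^jz)$, $d_0=\psi_0$ and $d_j=\psi_j-\psi_{j-1}$ for $j\ge1$. The estimate has two tuning parameters $h,\ell\in(0,1]$. With $J=\log_2(1/\ell)$ and $\kappa=1/(2p+2q)$, let

$$\Lambda=\{(i,j)\in\mathbb N_0^2:\ i+j-\kappa|i-j|\le 2J\}.$$

Let $\mathcal S$ be the slab $\{z:|u-u_0|\le h,\ |z-z_0|\le1\}$. For a multi-index $a\in\mathbb N_0^q$, define

$$\omega_a(z)=h^{-q}\Big(\frac{u-u_0}{h}\Big)^a\mathbf 1_{\mathcal S}(z),\qquad W_a(z,z')=\sum_{(i,j)\in\Lambda}\int\omega_a(y)\,d_i(y-z)\,d_j(y-z')\,\mathrm dy.\tag{5}$$

The kernel $W_a$ is symmetric. Let $I_1$ and $I_2$ consist of the first and the last $n=\lfloor(T-\sqrt T)/2\rfloor$ elements of $\{1,\dots,T\}$. For multi-indices $a,b$ of total degree at most $\lfloor\beta\rfloor$, put

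$$\hat N_a=\frac1{n^2}\sum_{s\in I_1}\sum_{t\in I_2}W_a(Z_s,Z_t)\frac{(X_s-X_t)^2}{2},\qquad \hat D_{ab}=\frac1{n^2}\sum_{s\in I_1}\sum_{t\in I_2}W_{a+b}(Z_s,Z_t).$$

Our estimate is the component with index $a=0$,

$$\hat\theta=(\hat D^{-1}\hat N)_0,\tag{6}$$

with $\hat\theta=0$ if $\hat D$ is singular. It requires no knowledge of $f$ and no preliminary estimate of $m$ or of the stationary density.

**Theorem 2.** *Assume* (UB1)–(UB3)*, and choose $h=r_T^{1/\beta}$ and $\ell=r_T^{1/(2\alpha)}$. Then, for every $R>0$,*

$$\lim_{C\to\infty}\limsup_{T\to\infty}\sup_{\mathcal M(\alpha,\beta,R)}P(|\hat\theta-\theta|>Cr_T)=0.$$

Hence $r_T$ is the minimax rate under (LB) and (UB1). No assumption on the design density is needed, because the recursion (1) makes it Hölder continuous of order $\alpha$. This step uses (UB1). We do not claim that Theorem 1 is sharp for all $\beta<\alpha$.

### 2.3. Failure of the bootstrap for $p>3q+8$

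We return to the estimate (3), which we set equal to zero if its denominator vanishes.

(NW) The kernels $K$ and $K_0$ are non-negative and bounded, vanish outside the unit ball of $|\cdot|$, and are bounded away from zero near the origin. The bandwidths are deterministic, with $h\asymp T^{-1/(4+q)}$ and with $h_0=h_0(T)>0$ arbitrary.

Let $\mathcal L_T$ be the law of $\sqrt{Th^q}\{\hat\sigma^2(u_0)-\theta\}$, and let $d_{\mathrm K}$ be the Kolmogorov distance.

**Theorem 3.** *Assume* (LB)*,* (NW) *and $p>3q+8$. There is a $\gamma\in(0,1)$ with the following property. For every $R>0$ and every sequence $\hat{\mathcal L}_T$ of distributions computed from the data, there are a fixed model in $\mathcal M(2+\gamma,2+\gamma,R)$ and a subsequence along which*

$$d_{\mathrm K}(\hat{\mathcal L}_T,\mathcal L_T)\ge\tfrac12-o_P(1).$$

The theorem covers the autoregression, regression and wild bootstraps with any data-based pilot estimates, as well as block methods and subsampling. In the model that it provides, $m$ and $\sigma$ have two bounded continuous derivatives and arbitrarily small Lipschitz constants, and the innovations are normal. So the higher-order versions of all the conditions that Franke, Kreiss and Mammen (2002) place on the process are met.

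The theorem does not concern the alternative of smoothing the squared residuals over all $p$ lags, at the slower rate $T^{-2/(4+p)}$.

### 2.4. Regression bootstrap for $p\le3q+8$

We use the regression bootstrap of Franke, Kreiss and Mammen (2002), with constant pilot estimates. Consider the empirical distribution of those $X_t$, $1\le t\le T$, for which $|Z_t-z_0|\le1/\log T$. Let $\tilde m$ and $\tilde\sigma^2$ be its mean and variance. Draw $\varepsilon_1^*,\dots,\varepsilon_T^*$ independently from its standardized version, and put

$$X_t^*=\tilde m+\tilde\sigma\varepsilon_t^*.$$

Let $\hat\theta^*$ be the estimate (6) computed from the pairs $(Z_t,X_t^*)$. We write $\mathcal L^*$ for conditional laws given the data.

**Theorem 4.** *Let $p\le3q+8$. Suppose that the model belongs to $\mathcal M(2+\gamma,2+\gamma,R)$ for some $0<\gamma<1$ and $R>0$, and that* (UB2) *and* (UB3) *hold with $\alpha=2+\gamma$. Choose $h=T^{-1/(4+q)}$ and $\ell=h^{1/2}\log T$. Then $\sqrt{Th^q}(\hat\theta-\theta)$ has a centred, non-degenerate normal limit, and*

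$$d_{\mathrm K}\Big(\mathcal L^*\big(\sqrt{Th^q}(\hat\theta^*-\tilde\sigma^2)\big),\ \mathcal L\big(\sqrt{Th^q}(\hat\theta-\theta)\big)\Big)\to0\quad\text{in probability}.$$

The procedure does not depend on $\gamma$ or $R$. Consider Gaussian innovations and the union of the classes $\mathcal M(2+\gamma,2+\gamma,R)$. By Theorems 1(ii) and 4, an estimate that has rate $T^{-2/(4+q)}$ and a consistent bootstrap throughout this union exists if and only if $p\le3q+8$. We do not determine for which $p\le3q+8$ the bootstrap is consistent for the particular estimate (3).

## 3. Proofs

We write $v=\sigma^2$ and $\zeta_t=(Z_t,X_t)$, and $\mathcal F_t$ for the $\sigma$-field generated by $X_s$, $s\le t$. Positive constants $c$ and $C$ may change from line to line. They depend neither on $T$ nor on the model in $\mathcal M(\alpha,\beta,R)$. We begin with some properties of the process.

**Lemma 3.1.** *Suppose that the innovation density $f$ is positive and continuous.*

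(i) *The chain $(Z_t)$ has a unique stationary law, with a density $\pi$ that lies between $c$ and $C$ on any given cube. From every initial state, the $j$-step law is within $Ce^{-cj}$ of the stationary law in total variation. For all square-integrable $G$ and all $k$,*

$$\operatorname{var}\Big(\sum_{t=1}^kG(\zeta_t)\Big)\le Ck\,\mathrm EG(\zeta_1)^2.\tag{7}$$

(ii) *Under* (UB1) *and* (UB2)*, the Hölder norm of order $\alpha$ of $\pi$ on any given cube is at most $C$.*

(iii) *Under* (LB)*, the density of $U_t$ and the conditional density of $Z_t$ given $\mathcal F_{t-p-1}$ are bounded by $C$. If two models satisfy $\|m_1-m_2\|_\infty+\|v_1-v_2\|_\infty\le d$, their stationary laws differ by at most $Cd$ in total variation, and the laws of their samples by at most $CTd$.*

**Proof.** Put $f(x\mid z)=\sigma(u)^{-1}f((x-m(z))/\sigma(u))$. Given $Z_{t-p}=(z_{p+1},\dots,z_{2p})$, the density of $Z_t$ at $(z_1,\dots,z_p)$ is

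$$\prod_{j=1}^pf(z_j\mid z_{j+1},\dots,z_{j+p}).\tag{8}$$

If $(z_1,\dots,z_p)$ lies in a given cube, all arguments of $f$ lie in a fixed compact set, whatever the conditioning values. So (8) lies between $c$ and $C$ on that cube. Under (UB1) and (UB2), its Hölder norm of order $\alpha$ there is at most $C$.

The lower bound is Doeblin's condition. Thus the $p$-step kernel contracts total variation by a factor $1-c$, which gives existence, uniqueness and geometric convergence. Integrating (8) with respect to the stationary law gives the assertions on $\pi$.

The process $(\zeta_t)$ is uniformly mixing with coefficients $\varphi(j)\le Ce^{-cj}$. By Ibragimov's inequality, correlations at lag $j$ are bounded by $2\varphi(j)^{1/2}$ (see Doukhan 1994). This gives (7).

Under (LB), $f(x\mid z)$ is bounded, which gives the density bounds in (iii). The one-step kernels of the two models differ by at most $Cd$ in total variation. The distance $e$ between their stationary laws therefore satisfies $e\le(1-c)e+Cpd$. The last assertion follows by coupling step by step. □

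### 3.1. Proof of Theorem 1

Both parts follow from the next lemma, by which any model can be imitated by a mixture of nearby models with a different value of $\theta$.

**Lemma 3.2.** *Assume* (LB)*. There are constants $C$ and $T_0$ such that, for all $(m_0,v_0)\in\mathcal M(\alpha,\beta,R)$, $0<\eta\le1$ and $T\ge T_0$, there exist a function $v_1$ and a random function $m_\xi$ with*

$$v_1(u_0)=v_0(u_0)-\eta r_T,\qquad\|m_\xi-m_0\|_\alpha+\|v_1-v_0\|_\beta\le C\sqrt\eta,\tag{9}$$

$$\|P_0-\mathrm E_\xi P_\xi\|_{\mathrm{TV}}\le C(\eta+\sqrt{r_T}).\tag{10}$$

*Here $P_0$ and $P_\xi$ are the laws of the sample under $(m_0,v_0)$ and $(m_\xi,v_1)$.*

For part (i) of the theorem, take $(m_0,v_0)=(0,1)$. Choose $\eta$ so small that $C\sqrt\eta\le R/(1+R)$ and $C\eta\le1/4$. Then all the models $(m_\xi,v_1)$ belong to the class. The probabilities of an error of at least $\eta r_T/2$ under $P_0$ and under the mixture add up to at least $3/4-o(1)$. This proves (i).

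For part (ii), let $O_j$ be the set of models for which $P(|\bar\theta_T-\theta|\le\rho_T)<1/j$ for some $T\ge j$. The set in the theorem is $\bigcap_jO_j$. By Lemma 3.1(iii), the probability is upper semicontinuous in the model for fixed $T$, so $O_j$ is open. By Baire's theorem, it suffices to show that $O_j$ is dense.

The class is convex and contains a ball around $(0,1)$, so its interior points are dense in it. Let $(m_0,v_0)$ be an interior point, and let $\eta_0>0$ be small. For large $T$, the events

$$E_i=\{|\bar\theta_T-v_0(u_0)+i\eta_0r_T|\le\rho_T\},\qquad i=1,\dots,2j,$$

are disjoint. Hence $P_0(E_i)\le1/(2j)$ for some $i$. Apply Lemma 3.2 with $\eta=i\eta_0$. If $\eta_0$ is small enough and $T$ is large enough, (10) gives $\mathrm E_\xi P_\xi(E_i)<1/j$. So some model $(m_\xi,v_1)$ belongs to $O_j$. Its distance from $(m_0,v_0)$ is at most $C\sqrt{2j\eta_0}$, which can be made arbitrarily small. This proves (ii).

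For the proof of Lemma 3.2 we need a bound on close returns of the regressor. Put

$$Y_t=\sum_{1\le s<t}(1+|\varepsilon_s|)\,\mathbf 1\{|Z_s-Z_t|\le2\ell\}.$$

**Lemma 3.3.** *Assume* (LB)*. If $0<\ell\le w\le1$ and $T\ell^p\le1\le Tw^q$, then, for $t\le T$,*

$$\mathrm E\big[Y_t^2\,\mathbf 1\{|U_t-u_0|\le w\}\big]\le CT\ell^pw^q.$$

**Proof.** Let $b_s$ be the $s$th summand of $Y_t$ multiplied by $\mathbf 1\{|U_t-u_0|\le w\}$. If $b_s\ne0$, then $|U_s-u_0|\le3w$. We use the density bounds of Lemma 3.1(iii).

For $s<t-p$, condition first on $\mathcal F_{t-p-1}$ and then on $\mathcal F_{s-1}$. This gives $\mathrm Eb_s^2\le C\ell^pw^q$. If in addition $s'<s-p$, then $b_{s'}b_s\ne0$ implies $|Z_s-Z_{s'}|\le4\ell$. Conditioning successively on $\mathcal F_{t-p-1}$, $\mathcal F_{s-1}$, $\mathcal F_{s-p-1}$ and $\mathcal F_{s'-1}$ gives $\mathrm Eb_{s'}b_s\le C\ell^{2p}w^q$. For $|s-s'|\le p$ we use the Cauchy–Schwarz inequality. Therefore

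$$\mathrm E\Big(\sum_{s<t-p}b_s\Big)^2\le Cw^q(T\ell^p+T^2\ell^{2p})\le CT\ell^pw^q.$$

There remain at most $p$ indices $s$ with $t-p\le s<t$. For these, $b_s\ne0$ implies $|X_i-X_{i-(t-s)}|\le2\ell$ for $t-p\le i<t$. By iteration, each coordinate of $Z_t$ is within $2p\ell$ of a specified coordinate of $Z_{t-p}$. So $Z_t$ lies in an $\mathcal F_{t-p-1}$-measurable cube of side $4p\ell$. Since $X_s$ is a coordinate of $Z_t$, we also have $|\varepsilon_s|\le C(1+|Z_{t-p}|)$. Hence $\mathrm Eb_s^2\le C\ell^p\le CT\ell^pw^q$. □

**Proof of Lemma 3.2.** Fix an infinitely differentiable $g:\mathbb R^q\to[0,1]$ that vanishes outside $[-1,1]^q$ and has $g(0)=1$. With $w$ to be chosen, put

$$\delta^2=\eta r_T,\qquad v_1(u)=v_0(u)-\delta^2g^2((u-u_0)/w).$$

We will have $w\ge r_T^{1/\beta}$, so that $\|v_1-v_0\|_\beta\le C\delta^2w^{-\beta}\le C\eta$. We will also have $\|m_\xi-m_0\|_\infty\le C\delta$.

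Let $Q$ be the mixture obtained when, for every $\xi$, the initial vector $Z_1$ is drawn from the stationary law of $(m_0,v_0)$. Lemma 3.1(iii), applied in a class with larger $R$, gives $\|Q-\mathrm E_\xi P_\xi\|_{\mathrm{TV}}\le C\delta$. By Pinsker's inequality, (10) will follow from the Kullback–Leibler bound

$$\mathrm{KL}(P_0,Q)\le C(\eta^2+r_T).\tag{11}$$

If $r_T$ equals the first term in (4), take $m_\xi=m_0$ and $w=r_T^{1/\beta}$. The chain rule gives $\mathrm{KL}(P_0,Q)\le CTw^q\delta^4=C\eta^2$, as required.

Suppose now that $r_T$ equals the second term. Put $\ell=r_T^{1/(2\alpha)}$ and $w=\ell^\lambda=\max\{\ell,r_T^{1/\beta}\}$. Then

$$T^2\ell^pw^qr_T^2=1,\qquad Tw^qr_T^2\ge1.\tag{12}$$

In particular, the conditions of Lemma 3.3 hold.

Fix an infinitely differentiable $\chi$, supported in $(-1,1)^p$, with $\sum_{k\in\mathbb Z^p}\chi^2(z-k)=1$ for all $z$. Fix an integer $M\ge3$ such that $Tr_T^M\le r_T$ for all $T$. Let $\xi_k$, $k\in\mathbb Z^p$, be i.i.d., symmetric and bounded, with the same first $M-1$ moments as the standard normal law. A Gauss–Hermite quadrature rule provides such a distribution. Define

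$$B_k(z)=\delta\,g((u-u_0)/w)\,\chi(z/\ell-k),\qquad m_\xi=m_0+\sum_k\xi_kB_k.$$

At most $2^p$ of the $B_k$ are non-zero at any point, and $\ell\le w$. Therefore $\|m_\xi-m_0\|_\alpha\le C\delta\ell^{-\alpha}=C\sqrt\eta$, and (9) holds. By construction,

$$\sum_kB_k^2(z)=v_0(u)-v_1(u).\tag{13}$$

We compare the conditional laws of $X_t$ given the past under $P_0$ and $Q$. Throughout, $\varepsilon_s=(X_s-m_0(Z_s))/v_0(U_s)^{1/2}$. Under $Q$, the posterior of $\xi$ given the observations before time $t$ has a density with respect to the prior that is proportional to

$$L(\xi)=\prod_{1\le s<t}\exp\Big(-\frac{(X_s-m_\xi(Z_s))^2}{2v_1(U_s)}\Big).$$

Write $\mathrm E_t$ for the posterior expectation, and put $\Delta=\sum_k\xi_kB_k(Z_t)$ and $\mu_t=\mathrm E_t\Delta$.

Suppose that $B_k(Z_t)\ne0$. Then $\xi_k$ enters only those factors of $L$ for which $|Z_s-Z_t|\le2\ell$. Let $L'$ be $L$ with the sign of $\xi_k$ reversed. We have $|\log L-\log L'|\le C\delta Y_t$, and hence $|L-L'|\le C\delta Y_t(L+L')$. By the symmetry of the prior,

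$$|\mathrm E_t\xi_k|=\frac{|\mathrm E_\xi[\xi_k(L-L')]|}{\mathrm E_\xi[L+L']}\le C\delta Y_t,\qquad\text{so that}\qquad|\mu_t|\le C\delta^2Y_t.\tag{14}$$

If $Y_t=0$, none of these coefficients enters $L$, and the posterior law of $\Delta$ is its prior law.

Let $\phi$ be the centred normal density with variance $\bar v=v_1(U_t)$. Let $\Delta'$ be centred normal with variance $v_0(U_t)-v_1(U_t)$, and put $A=\Delta-\mu_t$ and $A'=\Delta'-\mu_t$. The conditional densities of $X_t-m_0(Z_t)-\mu_t$ under $P_0$ and $Q$ are

$$f_0(y)=\mathrm E\phi(y-A'),\qquad f_1(y)=\mathrm E_t\phi(y-A).$$

Since $\mathrm E_tA=0$, Jensen's inequality gives $f_1\ge\phi\exp(-\mathrm E_tA^2/(2\bar v))\ge\phi/2$ for large $T$. The absolute moments of order $j$ of $A$ and $A'$ are at most $(C\delta)^j\sqrt{j!}$.

We now use a standard moment expansion (cf. Wu and Yang 2020). Insert the identity $\int\phi(y-a)\phi(y-a')\phi(y)^{-1}\,\mathrm dy=e^{aa'/\bar v}$ and expand the exponential, which the moment bounds justify. This gives

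$$\mathrm{KL}(f_0,f_1)\le\int\frac{(f_0-f_1)^2}{f_1}\le2\int\frac{(f_0-f_1)^2}{\phi}=2\sum_{j\ge1}\frac{(\mathrm E_tA^j-\mathrm EA'^j)^2}{j!\,\bar v^j}.$$

If $|U_t-u_0|>w$, then $f_0=f_1$. If $Y_t=0$, then $\mu_t=0$, and the terms with $j<M$ vanish by (13) and the choice of the prior. In that case the sum is at most $C\delta^{2M}$. Otherwise $Y_t\ge1$, and by (14) the sum is at most $C(\mu_t^2+\delta^4)\le C\delta^4Y_t^2$.

The chain rule, Lemma 3.3 and (12) now give

$$\mathrm{KL}(P_0,Q)\le C\big(T\delta^{2M}+T^2\ell^pw^q\delta^4\big)\le C(r_T+\eta^2).$$

This is (11). □

### 3.2. Proof of Theorem 2

Put $G_0=\pi$, $G_1=m\pi$ and $G_2=(m^2+v)\pi$. The estimate rests on the identity

$$G_0G_2-G_1^2=v\pi^2.\tag{15}$$

The kernel $W_a(z,z')$ vanishes unless $z$ and $z'$ lie in the cube $\{|z-z_0|\le2\}$. By Lemma 3.1(ii), the Hölder norms of order $\alpha$ of $G_0,G_1,G_2$ on this cube are at most $C$. We write $W_aG(z)=\int W_a(z,z')G(z')\,\mathrm dz'$, and $\|\cdot\|_{L^2}$ for the norm with respect to Lebesgue measure.

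**Lemma 3.4.** *For $F,G\in\{G_0,G_1,G_2\}$,*

$$\Big|\iint W_a(z,z')F(z)G(z')\,\mathrm dz\,\mathrm dz'-\int\omega_aFG\Big|\le C\ell^{2\alpha},\tag{16}$$

$$\|W_aG\|_{L^2}^2\le Ch^{-q},\tag{17}$$

$$\|W_a\|_{L^2}^2\le C\ell^{-p}h^{-q},\qquad\text{and, if }p>q,\qquad\|W_a\|_{L^2}^2\le C\ell^{-p-q}.\tag{18}$$

*If the model is fixed, $h\to0$ and $\ell^{2/(1-\kappa)}=o(h)$, then also*

$$\|W_aG-\omega_aG\|_{L^2}^2=o(h^{-q}).\tag{19}$$

**Proof.** By (UB3) and Taylor's formula, $|\psi_j*G-G|\le C2^{-j\alpha}$ on $\mathcal S$. So $|d_j*G|\le C2^{-j\alpha}$ and $\sum_jd_j*G=G$ on $\mathcal S$. We index pairs $(i,j)$ by $k=i+j$ and $e=|i-j|$. Each $(k,e)$ corresponds to at most two pairs.

The double integral in (16) equals $\sum_\Lambda\int\omega_a(d_i*F)(d_j*G)$. Since $\int|\omega_a|\le C$, the pairs outside $\Lambda$ contribute at most

$$C\sum_{e\ge0}\ \sum_{k>2J+\kappa e}2^{-k\alpha}\le C2^{-2J\alpha}.$$

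This proves (16).

The function $i+j-\kappa|i-j|$ increases in $i$. Let $i(j)$ be the largest $i$ with $(i,j)\in\Lambda$, and put $\psi_{i(j)}=0$ if there is none. Summing over $i$ first gives

$$W_aG=\sum_{j\ge0}\psi_{i(j)}*\{\omega_a\,(d_j*G)\}.\tag{20}$$

By Young's inequality, the $j$th term has norm at most $C2^{-j\alpha}h^{-q/2}$. This proves (17).

For (18), let $W^{ij}$ be the summand in (5) with index $(i,j)$. By symmetry we may assume that $i\ge j$. Then

$$|W^{ij}(z,z')|\le C2^{jp}\,\mathbf 1\{|z-z'|\le2^{2-j}\}\,(|\omega_a|*|d_i|)(z).$$

The function $|\omega_a|*|d_i|$ has integral at most $C$ and is bounded by $Ch^{-q}$. It is also bounded by $C2^{iq}$, because a cube of side $2^{2-i}$ meets $\mathcal S$ in a set of volume at most $Ch^q2^{-i(p-q)}$. Hence

$$\|W^{ij}\|_{L^2}^2\le C2^{jp}\min\{h^{-q},2^{iq}\}.$$

We have $j=(k-e)/2$ and $jp+iq=\{k(p+q)-e(p-q)\}/2$. Summing the norms over $k\le2J+\kappa e$, we obtain the two bounds

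$$\|W_a\|_{L^2}\le Ch^{-q/2}2^{Jp/2}\sum_{e\ge0}2^{-(1-\kappa)ep/4},\qquad\|W_a\|_{L^2}\le C2^{J(p+q)/2}\sum_{e\ge0}2^{-e(p-q-1/2)/4}.$$

The first series always converges, and the second converges if $p>q$. This proves (18).

For (19), subtract $\omega_aG=\sum_j\omega_a(d_j*G)$ from (20). By dominated convergence it suffices to treat a fixed $j$. The support of $\psi_{i(j)}$ then has radius $O(\ell^{2/(1-\kappa)})=o(h)$. A translation by $o(h)$ changes $\mathcal S$ by a set of volume $o(h^q)$. On the common part it changes $\omega_a(d_j*G)$ by $o(h^{-q})$, because $G$ is uniformly continuous on the cube. So the translation changes this function by $o(h^{-q/2})$ in $L^2$, and the same holds for convolution with $\psi_{i(j)}$. □

By Lemma 3.1(i) and the Markov property, the joint law of the blocks $(\zeta_t)_{t\in I_1}$ and $(\zeta_t)_{t\in I_2}$ is within $Ce^{-c\sqrt T}$ of the product of their laws. Bounds in probability for functions of the two blocks may therefore be proved as if the blocks were independent. Let $\mu$ be the law of $\zeta_1$.

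**Lemma 3.5.** *Let $H\in L^2(\mu\otimes\mu)$ be symmetric, and put $H_1(\zeta)=\int H(\zeta,\zeta')\,\mu(\mathrm d\zeta')$ and $H_0=\int H_1\,\mathrm d\mu$. If the blocks are independent, then*

$$\frac1{n^2}\sum_{s\in I_1}\sum_{t\in I_2}H(\zeta_s,\zeta_t)=H_0+\frac1n\sum_{t\in I_1\cup I_2}\{H_1(\zeta_t)-H_0\}+R_n,$$

*where $\mathrm ER_n^2\le Cn^{-2}\int H^2\,\mathrm d(\mu\otimes\mu)$.*

**Proof.** The remainder is the double average of $\bar H(\zeta,\zeta')=H(\zeta,\zeta')-H_1(\zeta)-H_1(\zeta')+H_0$, which is centred in each argument. Apply (7) to the second block, conditionally on the first, and then to the first block. This gives

$$n^4\,\mathrm ER_n^2\le Cn\int\mathrm E\Big(\sum_{s\in I_1}\bar H(\zeta_s,\zeta')\Big)^2\mu(\mathrm d\zeta')\le Cn^2\int\bar H^2\,\mathrm d(\mu\otimes\mu).$$

The claim follows because $\bar H$ is an orthogonal projection of $H$. □

We now prove the theorem. For $\hat N_a$, take $H=W_a(z,z')(x-x')^2/2$. Then

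$$H_1(z,x)=\tfrac12\{x^2W_aG_0(z)-2xW_aG_1(z)+W_aG_2(z)\}.\tag{21}$$

By (15) and (16), $H_0=N_a+O(\ell^{2\alpha})$, where $N_a=\int\omega_av\pi^2$. For $\hat D_{ab}$, take $H=W_{a+b}$. Then $H_1=W_{a+b}G_0$ and $H_0=D_{ab}+O(\ell^{2\alpha})$, where $D_{ab}=\int\omega_{a+b}\pi^2$.

The conditional fourth moment of $X_t$ given $Z_t$ is bounded, and $\pi$ is bounded on the cube. Lemma 3.5, (7) and (17) therefore show that all entries of $\hat N-N$ and $\hat D-D$ are

$$O_P\Big(\ell^{2\alpha}+(Th^q)^{-1/2}+T^{-1}\max_a\|W_a\|_{L^2}\Big),\tag{22}$$

uniformly over the class.

For our tuning parameters, $\ell^{2\alpha}=r_T$ and $\max\{h,\ell\}=\ell^\lambda$. By (4), $(Th^q)^{-1}\le r_T^2$ and $T^{-2}\ell^{-p-\lambda q}\le r_T^2$. If $p>q$ or $h\ge\ell$, then (18) bounds the last term in (22) by $Cr_T$. If $p=q$ and $h<\ell$, it bounds this term by $C(Th^q)^{-1}\le Cr_T$. So (22) is $O_P(r_T)$.

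Let $\Gamma_{ab}=\int_{[-1,1]^q}y^{a+b}\,\mathrm dy$. This matrix is positive definite, and $c\Gamma\le D\le C\Gamma$ by Lemma 3.1(i). Taylor's formula gives a bounded vector $\vartheta$ with $\vartheta_0=\theta$ and

$$v(u)=\sum_b\vartheta_b\Big(\frac{u-u_0}h\Big)^b+O(h^\beta),\qquad|u-u_0|\le h.\tag{23}$$

Hence $N=D\vartheta+O(h^\beta)$. With probability tending to one $\hat D$ is invertible, and

$$\hat\theta-\theta=\{\hat D^{-1}(\hat N-\hat D\vartheta)\}_0=O_P(r_T),\tag{24}$$

uniformly over the class. □

### 3.3. Proof of Theorem 3

We first show that the estimate (3) is concentrated, whatever its bias. A consistent estimate of its law could then be used to remove the bias, in conflict with Theorem 1.

**Lemma 3.6.** *Assume* (LB) *and* (NW)*. For every model in $\mathcal M(\alpha,\beta,R)$ there are constants $c_T$ such that*

$$\hat\sigma^2(u_0)-c_T=O_P\big((\log T)^4(Th^q)^{-1/2}\big).$$

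**Proof.** With probability tending to one, $\max_{t\le T}|X_t|\le\log T$ for the observed values. We may therefore clip the responses $X_t$ in (2) and (3) at $\pm\log T$, leaving the regressors unchanged. Let $F$ be the resulting numerator of (3), and put $K_t=K((U_t-u_0)/h)$. Then $0\le F\le4(\log T)^2\sum_tK_t$. By Lemma 3.1, $\sum_tK_t$ has mean of exact order $Th^q$ and variance $O(Th^q)$. Taking $c_T=\mathrm EF/\mathrm E\sum_tK_t$, we see that it suffices to prove

$$\operatorname{var}F\le C(\log T)^8\,Th^q.\tag{25}$$

Let $\nu_{ts}$ be the weight of the $s$th response in $\hat m(Z_t)$, so that $\sum_s\nu_{ts}=1$. A covering argument, as in Devroye and Wagner (1980), shows that $\sum_t\nu_{ts}\le C$. Indeed, cover $\{z:|z-Z_s|\le h_0\}$ by a bounded number of cubes of side $ch_0$, where $c$ is so small that $K_0$ is bounded away from zero on $[-c,c]^p$. If one of these cubes contains $k$ regressors, then $\nu_{ts}\le C/k$ for each $Z_t$ in it.

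Put $y_s=K_s+\sum_tK_t\nu_{ts}$. We have shown that

$$0\le y_s\le C,\qquad\sum_sy_s=2\sum_tK_t.\tag{26}$$

For a set $I$ of indices, let $F_I$ be the value of $F$ when the pairs $\zeta_s$, $s\in I$, are deleted from both (2) and (3). For $t\notin I$, the deletion changes $\hat m(Z_t)$ by at most $2\log T\sum_{s\in I}\nu_{ts}$. Therefore

$$|F-F_I|\le C(\log T)^2\sum_{s\in I}y_s.\tag{27}$$

Next we express the sample through independent variables. There is a $c_0\in(0,1)$ with $f(x\mid z)\ge c_0$ for all $x\in[0,1]$ and all $z$. So we can generate the process as $X_t=\Phi(Z_t,V_t)$, with i.i.d. uniform variables $V_t$, in such a way that $\Phi(z,V)=V/c_0$ whenever $V\le c_0$. For $V>c_0$ we use the quantile transform of the remaining part of the density. With $V_0=Z_1$, the variable $F$ is a function of the independent variables $V_0,\dots,V_T$.

Let $F^{(i)}$ be its value when $V_i$ is replaced by an independent copy. Put $k=\lceil(\log T)^2\rceil$ and $I(i)=[i,i+k]\cap\{1,\dots,T\}$. If $p$ consecutive variables among $V_{i+1},\dots,V_{i+k}$ are at most $c_0$, the two paths merge, and the replacement changes only pairs $\zeta_s$ with $s\in I(i)$. This fails with probability at most $(1-c_0^p)^{\lfloor k/p\rfloor}$, which decays faster than any power of $T$.

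The Efron–Stein inequality (Steele 1986), followed by (27) and (26), gives

$$\operatorname{var}F\le\frac12\sum_{i=0}^T\mathrm E(F-F^{(i)})^2\le2\sum_{i=0}^T\mathrm E(F-F_{I(i)})^2+o(1)\le C(\log T)^4k^2\,\mathrm E\sum_tK_t+o(1).$$

This proves (25). □

Since $p>3q+8$, we can choose $\gamma\in(0,1)$ such that

$$\frac{4(2+\gamma)}{4(2+\gamma)+p+q}<\frac2{4+q}.$$

Take $\alpha=\beta=2+\gamma$. Then $\rho_T=2(\log T)^5(Th^q)^{-1/2}$ is $o(r_T)$. Given the data, draw $S_T$ from $\hat{\mathcal L}_T$, and define the randomized estimate

$$\bar\theta_T=\hat\sigma^2(u_0)-(Th^q)^{-1/2}S_T.$$

By Theorem 1(ii), there are a model and a subsequence along which $P(|\bar\theta_T-\theta|\le\rho_T)\to0$.

For this model, Lemma 3.6 gives deterministic intervals $\mathcal I_T$ of length $2(\log T)^5$ with $\mathcal L_T(\mathcal I_T)\to1$. If both $S_T$ and $\sqrt{Th^q}\{\hat\sigma^2(u_0)-\theta\}$ lie in $\mathcal I_T$, then $|\bar\theta_T-\theta|\le\rho_T$. Hence $\mathrm E\hat{\mathcal L}_T(\mathcal I_T)=P(S_T\in\mathcal I_T)\to0$ along the subsequence. The theorem follows from

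$$2d_{\mathrm K}(\hat{\mathcal L}_T,\mathcal L_T)\ge\mathcal L_T(\mathcal I_T)-\hat{\mathcal L}_T(\mathcal I_T).\qquad\square$$

### 3.4. Proof of Theorem 4

We use Section 3.2 with $\alpha=\beta=2+\gamma$. Now $(Th^q)^{-1/2}=h^2$ and $\ell^{2\alpha}+h^\beta=o(h^2)$. Also $\ell^{2/(1-\kappa)}=o(h)$, so (19) applies. We claim that

$$T^{-2}\|W_a\|_{L^2}^2=o(h^4).\tag{28}$$

For $p>q$, (18) bounds the left-hand side by

$$CT^{-2}\ell^{-p-q}=Ch^{4+(3q+8-p)/2}(\log T)^{-p-q},$$

which is $o(h^4)$ because $p\le3q+8$. For $p=q$, it gives the bound $C(Th^q)^{-2}=Ch^8$.

Apply Lemma 3.5 to the $a$th component of $\hat N-\hat D\vartheta$. Its mean term $H_0$ is $O(\ell^{2\alpha}+h^\beta)=o(h^2)$, and its remainder is $o_P(h^2)$ by (28). By (19), (21) and (23), up to errors of order $o(h^{-q/2})$ in $L^2(\mu)$, its linear kernel $H_1(\zeta_t)$ equals

$$\omega_a(Z_t)\pi(Z_t)\Big\{\frac{(X_t-m(Z_t))^2+v(U_t)}2-v(U_t)\Big\}=\frac{v(U_t)}2\,\omega_a(Z_t)\pi(Z_t)(\varepsilon_t^2-1).$$

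Replacing $v(U_t)$ by $\theta$ causes an error of the same order. By (7),

$$(\hat N-\hat D\vartheta)_a=\frac\theta{2n}\sum_{t\in I_1\cup I_2}\omega_a(Z_t)\pi(Z_t)(\varepsilon_t^2-1)+o_P(h^2).\tag{29}$$

Put $\Pi_k=\int_{[-1,1]^{p-q}}\pi(u_0,y)^k\,\mathrm dy$, with $\Pi_k=\pi(u_0)^k$ if $p=q$. By (22), (7) and the continuity of $\pi$,

$$\hat D\to\Pi_2\Gamma,\qquad\frac{h^q}{2n}\sum_{t\in I_1\cup I_2}\omega_a(Z_t)\omega_b(Z_t)\pi^2(Z_t)\to\Pi_3\Gamma_{ab}\tag{30}$$

in probability.

The sum in (29) is a martingale. After multiplication by $\sqrt{Th^q}$, its terms are bounded by $C(Th^q)^{-1/2}\mathbf 1_{\mathcal S}(Z_t)|\varepsilon_t^2-1|$. So the conditional Lindeberg condition holds, and (30) gives convergence of the conditional covariances. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) and the identity in (24) show that $\sqrt{Th^q}(\hat\theta-\theta)$ converges in law to $N(0,\tau^2)$, where

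$$\tau^2=\theta^2\,(\mathrm E\varepsilon_1^4-1)\,(\Gamma^{-1})_{00}\,\Pi_3/\Pi_2^2>0.$$

We turn to the bootstrap. By Lemma 3.1(i), the number of times $t\le T$ with $|Z_t-z_0|\le1/\log T$ tends to infinity in probability. Whether $t$ is such a time is determined by $\mathcal F_{t-1}$, so the innovations at the successive times are i.i.d. with density $f$. At these times,

$$|X_t-m(z_0)-\sigma(u_0)\varepsilon_t|\le C(1+|\varepsilon_t|)/\log T.$$

The strong law of large numbers now shows that, in probability, $\tilde\sigma^2\to\theta$ and the law of $\varepsilon_1^*$ converges to that of $\varepsilon_1$, weakly and with its fourth moment.

Because the regressors are unchanged, $\hat\theta^*-\tilde\sigma^2=\tilde\sigma^2(\hat D^{-1}M^*)_0$, where

$$M_a^*=\frac1{n^2}\sum_{s\in I_1}\sum_{t\in I_2}W_a(Z_s,Z_t)\Big\{\frac{\varepsilon_s^{*2}-1}2+\frac{\varepsilon_t^{*2}-1}2-\varepsilon_s^*\varepsilon_t^*\Big\}.$$

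The part containing $\varepsilon_s^*\varepsilon_t^*$ has conditional mean zero and conditional variance $n^{-4}\sum_{s,t}W_a^2(Z_s,Z_t)$. This is $o_P(h^4)$ by (28).

The other parts add up to $(2n)^{-1}\sum_{t\in I_1\cup I_2}\bar W_{a,t}(\varepsilon_t^{*2}-1)$, where $\bar W_{a,t}$ is the average of $W_a(Z_s,Z_t)$ over all $s$ in the block that does not contain $t$. For independent blocks, (7), (19) and (28) give

$$\mathrm E\{\bar W_{a,t}-\omega_a(Z_t)\pi(Z_t)\}^2\le Cn^{-1}\|W_a\|_{L^2}^2+C\|W_aG_0-\omega_aG_0\|_{L^2}^2=o(h^{-q}).$$

Consequently,

$$M_a^*=\frac1{2n}\sum_{t\in I_1\cup I_2}\omega_a(Z_t)\pi(Z_t)(\varepsilon_t^{*2}-1)+R_a^*,$$

where the conditional second moment of $R_a^*$ is $o_P(h^4)$.

Given the data, the terms of this sum are independent. Every subsequence has a further subsequence along which the convergences in probability established above hold almost surely. Along it, the laws of $\varepsilon_1^{*4}$ are uniformly integrable, so Lindeberg's condition holds. By (30), the conditional law of $\sqrt{Th^q}(\hat\theta^*-\tilde\sigma^2)$ converges to $N(0,\tau^2)$. Since this limit is continuous, both laws converge to it in the Kolmogorov distance. □
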